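# The Price of the Norm Bound in Any-Time Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbaszadeh Chekan and Langbort gave an efficient optimistic controller with any-time regret of order $\sqrt t$ that needs no a priori bound on the solution of the Discrete Algebraic Riccati Equation (DARE). It still takes a bound $\vartheta$ on the norm of the system matrices, and its regret bound is polynomial in $\vartheta$. We determine how far this dependence can be reduced. With $n\ge2$ states and $m\ge2$ inputs, every algorithm has linear regret for $\Omega(m\log\vartheta)$ steps on some stable plant whose DARE solution has norm at most $4/3$. Conversely, we give an efficient any-time algorithm whose $\sqrt t$ term is free of $\vartheta$ and whose additive term matches this lower bound. The price of the norm bound is of order $m\min\{n,m\}\log\vartheta$, and drops to $\log\vartheta/\log\log\vartheta$ for a single input. We also prove a trade-off between state amplification and regret that holds for all algorithms. If no norm bound is supplied, the regret must grow at least quadratically with the true norm.

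## 1. Introduction

In the Linear Quadratic Regulator (LQR) problem, the state and the stage cost are given by

$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $\omega_t$ is Gaussian noise. When $\Theta_*=(A_*,B_*)^\top$ is known, the optimal average cost $J_*$ is attained by a gain $K_*$ computed from the DARE solution $P_*$. When $\Theta_*$ is unknown, an algorithm is measured by its regret

$$\mathcal R(t)=\sum_{s=1}^t(c_s-J_*).\tag{2}$$

Abbaszadeh Chekan and Langbort (2024) seek guarantees that hold without a known horizon, control the state norm, and avoid possibly loose a priori bounds. Their ARSLO and ARSLO$^+$ algorithms remove the a priori bound on $\|P_*\|$. The best regret bound they state is

$$\mathcal O\Big(\sqrt{n^2(n+m)^3\|P_*\|^{12}\,t\log^4(t/\delta)}\Big).$$

The a priori bound $\|\Theta_*\|\le\vartheta$ remains. It multiplies the dominant $\sqrt t$ terms in their analysis, and their warm-up regret contains the eighth power of a bound on $\|B_*\|$.

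Strong actuators do not make a known plant harder to control. It is therefore natural to ask whether $\vartheta$ can be removed as well, and, if it cannot, what it must cost.

### 1.1 Contributions and Informal Statements of Results

#### 1.1.1 Contributions

We prove that the norm bound cannot be removed, and we find the order of its price in both $\vartheta$ and the dimensions. The price has two sources: ill-conditioning of the actuators and looseness of the bound. We give a lower bound for each and one algorithm that matches both.

#### 1.1.2 Informal statements of the main results

Write $r=\min\{n,m\}$.

**(1) A long period of linear regret.** Some inputs may be useful while others have a harmful effect of size $\vartheta$. To test an input direction, the learner must cancel its harmful effect to precision $1/\vartheta$. We show that this costs order $r\log\vartheta$ per direction, and that order $m$ directions must be tested. The regret is consequently $\Omega(rt)$ until $t$ is of order $m\log\vartheta$ (Theorem 1).

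**(2) A trade-off between state norm and regret.** An algorithm that keeps the state below $X$ on all admissible plants has linear regret for $\Omega(\log\vartheta/\log X)$ steps on a plant with $\|B_*\|=1$ (Theorem 2). Without a norm bound, every algorithm that learns has regret $\Omega(\|B_*\|^2)$ along a family with bounded $\|P_*\|$ (Proposition 3).

**(3) A matching algorithm.** Let $b$ and $\chi$ be the norm and the condition number of $\binom{I}{B_*}$. For a tuning parameter $g$ that governs the peak state, our algorithm achieves

$$\widetilde{\mathcal O}\big(m\|P_*\|^3\sqrt{nt}\big)+\mathcal O\Big(rm\log\chi+r\,\frac{\log(2\vartheta/b)}{\log g}\Big)+\operatorname{poly}\big(n,m,g,\log\tfrac1\delta,\log\log 4\vartheta\big)$$

simultaneously for all $t$ (Theorem 5). The last two terms also depend polynomially on the cost of the initial gain.

### 1.2 Related Works

The optimistic algorithms of Abbasi-Yadkori and Szepesvári (2011) and Cohen et al. (2019) assume a known bound on the system norm. The recent optimistic method of Bartos et al. (2026) starts from a sufficiently accurate initial estimate.

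For certainty equivalence (Mania et al., 2019; Simchowitz and Foster, 2020; Jedra and Proutiere, 2022), the explicit bounds are polynomial in $\|B_*\|$. The closest upper bound is that of Simchowitz and Foster, who obtain the rate $m\sqrt{nt}$. Our main loop is their scheme with a different perturbation covariance. The new ingredients are the warm-up phase that finds this covariance and an analysis free of $\|B_*\|$. We know of no earlier LQR regret bound that is logarithmic in $\|B_*\|$.

The $\sqrt t$ lower bounds of Simchowitz and Foster (2020), Ziemann and Sandberg (2022), and Tsiamis et al. (2022) compare nearby plants. They do not capture the cost of reaching a small neighborhood of the true plant. Chen and Hazan (2021) prove an exponential initial cost when no stabilizing gain is known. Ho (2026) studies large parametric uncertainty in a scalar adversarial problem. In our hard instances, $A_*$ is known and stable and the noise is Gaussian.

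Several ideas come from information theory. Theorem 1 uses the fact that information sent through Gaussian noise has a minimum energy cost (Verdú, 1990). Raginsky (2010) applied information-theoretic converses to adaptive control. Our warm-up combines Gram–Schmidt orthogonalization with repeated amplification and correction of an error, as in Schalkwijk and Kailath (1966). Learning a null space while limiting interference has also been studied in communications (Noam and Goldsmith, 2013).

Section 2 states the problem and Section 3 gives the lower bounds. Sections 4 and 5 present the algorithm and its warm-up phase, and Section 6 concludes. The appendices contain the proofs.

## 2. Problem Statement and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The letters $c,C$ denote positive universal constants that may change between occurrences, including in exponents.

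### 2.1 Problem Statement

An algorithm chooses $u_t$ as a measurable function of $x_1,\dots,x_t$ and an independent random seed.

**Assumption 1.** The $\omega_t$ are independent $\mathcal N(0,I_n)$ vectors, and $x_1=0$. The cost matrices $Q\succeq I$ and $R=I$ are known.

Known positive definite costs and noise covariance $\sigma^2I$ reduce to this case by rescaling, which changes $\vartheta$ by a known factor.

**Assumption 2.** The algorithm knows a number $\vartheta\ge2$ with $\|\Theta_*\|\le\vartheta$, and a gain $K_0$ for which $F_0=A_*+B_*K_0$ is stable.

The following quantities are not known to the algorithm:

$$P_0=\sum_{i\ge0}(F_0^i)^\top(Q+K_0^\top K_0)F_0^i,\qquad p_0=\|P_0\|,\qquad p=\|P_*\|\le p_0,$$

$$\tilde B=\begin{pmatrix}I_m\\B_*\end{pmatrix},\qquad b=\|\tilde B\|,\qquad \chi=\frac b{\sigma_{\min}(\tilde B)}.$$

We have $1\le\chi\le b\le2\vartheta$, and $\chi=1$ when $m=1$.

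### 2.2 Preliminaries

Put $F_*=A_*+B_*K_*$ and $\Psi=I+B_*^\top P_*B_*$. Then $J_*=\operatorname{Tr}P_*$ and $\tilde B^\top\tilde B\preceq\Psi\preceq p\tilde B^\top\tilde B$. Completing the square in the DARE gives

$$\|x\|_Q^2+\|u\|^2+\|A_*x+B_*u\|_{P_*}^2-\|x\|_{P_*}^2=\|u-K_*x\|_\Psi^2.\tag{3}$$

We call $\mathcal E(t)=\sum_{s\le t}\|u_s-K_*x_s\|_\Psi^2$ the *excess cost*.

If $F$ is stable, $W\succeq I$, and $P=\sum_i(F^i)^\top WF^i$, then $F^\top PF\preceq(1-1/\|P\|)P$. Hence

$$\|PF\|\le\|P\|,\quad \|F\|^2\le\|P\|,\quad \sum_i\|F^i\|\le2\|P\|^{3/2},\quad\sum_i\|F^i\|^2\le\|P\|^2.\tag{4}$$

## 3. Lower Bounds

In this section $Q=I$, $K_0=0$ and $\|A_*\|\le1/2$, so $p\le p_0\le4/3$. The algorithm may know $A_*$ and the horizon.

### 3.1 Regret Lower Bound

**Theorem 1.** *Let $n,m\ge2$, $\vartheta\ge100m$, and $Cn\le T\le cm\log\vartheta$. For every algorithm there is such a plant, with $\|\Theta_*\|\le\vartheta$, on which*

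$$\mathbb P\big(\mathcal R(T)\ge crT\big)\ge 9/10.$$

Letting $\vartheta$ grow shows that no sublinear regret bound can depend only on $n,m,p,p_0,t$ and $\delta$.

### 3.2 Trade-off between State Norm and Regret

Let $B_1\in\mathbb R^{n\times m}$ have $I_r$ as its upper-left block and zeros elsewhere. By *plant $\beta$* we mean $A_*=\frac12B_1B_1^\top$ and $B_*=\beta B_1$. It satisfies Assumption 2 when $0\le\beta\le\vartheta/2$.

**Theorem 2.** *Let $1\le\beta_0\le\vartheta/2$, $X\ge10\sqrt n$, and*

$$Cn\le T\le\frac{\log(\vartheta/(2\beta_0))}{40\log X}.$$

*Suppose an algorithm satisfies $\mathbb P(\max_{t\le T}\|x_t\|\le X)\ge9/10$ on every plant $\beta\in[\beta_0,\vartheta/2]$. Then $\mathbb P(\mathcal R(T)\ge rT/10)\ge3/4$ on plant $\beta_0$.*

The trade-off discussed by Abbaszadeh Chekan and Langbort compares upper bounds within one family of algorithms. Theorem 2 constrains every algorithm, and its source is the looseness of $\vartheta$.

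The next statement covers algorithms that receive no norm bound.

**Proposition 3.** *Suppose a fixed algorithm has $\mathcal R(t)=o(t)$ with probability at least $9/10$ on plant $1$. There are $T_0$ and $\epsilon>0$ such that $\mathbb P(\mathcal R(T_0)\ge\epsilon\beta^2)\ge3/4$ on plant $\beta$ for all sufficiently large $\beta$.*

## 4. Calibrated Any-time LQ Control (CALQ) Algorithm

Fix $\delta\in(0,1/10]$ and sufficiently large universal integers $C_0,C_1$. Define

$$d(a)=C_0(n+m)\,a\log\frac{\log(4\vartheta)}\delta.$$

The tuning parameter is any integer $g\ge d(1)$. The guarantees are expressed through

$$D_*=\max\{g,d(p_0)\},\qquad h=m\log\chi+\frac{\log(2\vartheta/b)}{\log g}.\tag{5}$$

The warm-up phase of Section 5 returns a matrix $M$ for which $\tilde BM$ has nearly orthonormal columns. A perturbation $M\xi$ then has an effect of size about $\|\xi\|$, whatever the scale and conditioning of $B_*$.

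> **Algorithm 1: CALQ**
>
> **Inputs:** $K_0,\vartheta,\delta,g$.
>
> Run Algorithm 2 to obtain an integer $D$ and a matrix $M$. For $j=0,1,2,\dots$:
>
> 1. Set $N_j=2^jD^{C_1}$ and $\sigma_j^2=\sqrt{n/N_j}$.
> 2. For $N_j$ steps play $u_t=K_jx_t+\sigma_jM\xi_t$, with independent $\xi_t\sim\mathcal N(0,I_m)$.
> 3. Estimate $(\hat A,\hat B)$ by least squares from these steps.
> 4. Let $K_{j+1}$ be the optimal gain of $(\hat A,\hat B)$, or $K_0$ if that gain is undefined.

### 4.1 Stability Analysis of CALQ Algorithm

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-6\delta$, CALQ satisfies*

$$\|x_t\|\le D_*^C+Cp_0\sqrt{n\log(t/\delta)}\qquad\text{for all }t.$$

### 4.2 Regret Bound Analysis of CALQ Algorithm

**Theorem 5.** *Under Assumptions 1 and 2, with probability at least $1-8\delta$, CALQ satisfies*

$$\mathcal R(t)\le Cm\|P_*\|^3\sqrt{nt}\,\log^2\frac t\delta+Cp_0^4\,r\,h+D_*^C\qquad\text{for all }t.\tag{6}$$

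Theorem 1 matches the first part of $rh$ in the worst case, since $\chi\le2\vartheta$. Theorem 2 matches the second part, since the peak state during warm-up is at most $g^C$ when $g\ge d(p_0)$.

To state the resulting minimax rate, consider all plants with $Q=I$, $K_0=0$, $p_0\le2$ and $\|\Theta_*\|\le\vartheta$. Let $\mathfrak R(T,\vartheta)$ be the infimum of the numbers $\rho$ for which some algorithm achieves $\mathbb P(\max_{t\le T}\mathcal R(t)\le\rho)\ge9/10$ on all of them.

**Corollary 6.** *Fix $n\ge2$ and $m\ge1$. For all sufficiently large $\vartheta$ and all $T$ with $m\log\vartheta\le T\le(\log\vartheta)^{3/2}$,*

$$\mathfrak R(T,\vartheta)\asymp\begin{cases}m\min\{n,m\}\log\vartheta,&m\ge2,\\[2pt]\log\vartheta/\log\log\vartheta,&m=1,\end{cases}$$

*with universal implied constants.*

The upper limit on $T$ only serves to keep the $\sqrt T$ term of (6) from dominating.

## 5. Warm-up Phase

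The warm-up first estimates $F_0$ by some $\hat F$. To *probe* a vector $v$ then means to play $u_t=K_0x_t+v$ and record

$$y=\begin{pmatrix}v\\x_{t+1}-\hat Fx_t\end{pmatrix},$$

which is a noisy measurement of $\tilde Bv$.

The columns of $M$ are built one at a time. Each starts small and is repeatedly enlarged. Before each enlargement, the earlier columns are used to cancel the part of its response that lies in directions already found.

> **Algorithm 2: Warm-up Phase**
>
> 1. Set $D=g$. Play $K_0$ for a block of $D^{16}$ steps and compute the least-squares estimate $\hat F$ from that block. Let $\hat P_0$ be $P_0$ with $\hat F$ in place of $F_0$. Accept the block if:
>    - its regressors $x_t$ have norm at most $D^3$;
>    - their Gram matrix is at least $D^{16}I/4$;
>    - $\hat F$ is stable and $D\ge d(2\|\hat P_0\|)$.
>
>    Otherwise double $D$ and play another block.
> 2. Draw a uniformly random orthonormal basis $q_1,\dots,q_m$. Probe $v=q_1/(2\vartheta)$. While $\|y\|<D^3$, replace $v$ by $Dv$ and probe again. Then set $a_1=v/\|y\|$, $y_1=y/\|y\|$ and $s=\delta\|a_1\|/(2m)$.
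> 3. For $j=2,\dots,m$, let $M=[a_1\cdots a_{j-1}]$ and $Y=[y_1\cdots y_{j-1}]$. Probe $v=sq_j$. While $\|y\|<D^3$, update
> $$v\leftarrow2(v-MY^\top y)\tag{7}$$
> and probe again. Then set $a_j=v/\|y\|$ and $y_j=y/\|y\|$.
>
> **Output:** $D$ and $M=[a_1\cdots a_m]$.

**Theorem 7.** *With probability at least $1-5\delta$, the warm-up ends after $t_w\le2h+D_*^C$ steps, $D_*\le D\le8D_*$, and*

$$\|M^\top\tilde B^\top\tilde BM-I\|\le\tfrac14,\qquad\max_{t\le t_w+1}\|x_t\|\le D^6,\qquad\mathcal E(t_w)\le Cp_0^4rh+D_*^C.$$

## 6. Discussion and Conclusion

The two a priori bounds used in optimistic LQ control play different roles. The bound on $\|P_*\|$ can be dropped, and CALQ does not use one. The bound on $\|\Theta_*\|$ cannot be dropped without a loss that is at least quadratic in $\|B_*\|$. Once it is supplied, only its logarithm matters, and it enters additively.

We have not optimized the powers of $p$ and $p_0$ or the degree of $D_*^C$. Theorem 1 is a worst-case statement and does not say that every ill-conditioned plant is hard. For $n=1<m$, our upper and lower bounds do not match.

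## Appendix A. Helpful Lemmas

We use four standard facts.

**(F1)** For symmetric $S$ and standard Gaussian $\zeta$, with probability at least $1-2e^{-s}$,
$$|\zeta^\top S\zeta-\operatorname{Tr}S|\le C(\|S\|_F\sqrt s+\|S\|s)$$
(Rudelson and Vershynin, 2013). For $S\succeq0$ this gives $\zeta^\top S\zeta\le2\operatorname{Tr}S+C\|S\|s$.

**(F2)** For $k\le N$, the singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $z_t$ be predictable vectors, let $\zeta_t$ be conditionally standard Gaussian scalars, and put $\bar V_N=I+\sum_{t\le N}z_tz_t^\top$. With probability at least $1-\delta$, for all $N$,
$$\Big\|\sum_{t\le N}z_t\zeta_t\Big\|_{\bar V_N^{-1}}^2\le\log\det\bar V_N+2\log(1/\delta)$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**(F4)** A nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. This applies to $\exp\sum_t(z_t^\top\omega_{t+1}-\|z_t\|^2/2)$ for predictable $z_t$.

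**Lemma 8 (Least squares).** *Let $z_{t+1}=\Phi z_t+\zeta_{t+1}$ in $\mathbb R^k$, with standard Gaussian noise independent of the past. Fix $N\ge4$, $S\ge2$ and $\delta'<1/2$. Put $\ell=\log(kNS/\delta')$ and $V=\sum_{t\le N}z_tz_t^\top$. Outside an event of probability $\delta'$, the following hold whenever $\max_{t\le N}\|z_t\|\le S$.*

1. *If $V\succeq NI/4$, the least-squares estimate satisfies $\|\hat\Phi-\Phi\|\le Ck\sqrt{\ell/N}$.*
2. *If $N\ge C(\|\Phi\|^2+k^2\ell)$, then $V\succeq NI/4$.*

*Proof.* Applying (F3) to each noise coordinate gives $\|\bar V_i^{-1/2}\sum_{t\le i}z_t\zeta_{t+1}^\top\|^2\le Ck^2\ell$ for all $i\le N$. The first claim follows because $V\succeq\bar V_N/2$.

For a unit vector $a$, completing the square in $\Phi^\top a$ gives

$$a^\top Va\ge\sum_{t<N}(a^\top\Phi z_t+a^\top\zeta_{t+1})^2\ge\sum_{t<N}(a^\top\zeta_{t+1})^2-Ck^2\ell-\|\Phi\|^2.$$

Under the second hypothesis, (F2) makes the last sum at least $N/2$ for all $a$. ∎

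**Lemma 9 (Lyapunov perturbation).** *Let $F,W,P$ be as in (4), and suppose $\eta=3\|P\|\|F'-F\|\le1/2$. Then $F'$ is stable, and $P'=\sum_i(F'^i)^\top WF'^i$ satisfies $P/(1+\eta)\preceq P'\preceq P/(1-\eta)$.*

*Proof.* By (4), $\|F'^\top PF'-F^\top PF\|\le\eta$. Hence $(1-\eta)W\preceq P-F'^\top PF'\preceq(1+\eta)W$. This proves stability, and summing along the powers of $F'$ proves the bounds. ∎

The leading term in the next lemma is the derivative computed by Simchowitz and Foster (2020). We need a remainder that does not involve $\|B_*\|$.

**Lemma 10 (Riccati perturbation).** *Put $\Delta=(\hat B-B_*)\Psi^{-1/2}$, $\epsilon_1=\|\hat A+\hat BK_*-F_*\|$ and $\epsilon_2=\|\Delta\|$. If $\epsilon_1,\epsilon_2\le cp^{-4}$, then $(\hat A,\hat B)$ is stabilizable, and its optimal gain $\hat K$ satisfies*

$$\|\Psi^{1/2}(\hat K-K_*)+\Delta^\top P_*F_*\|\le Cp^4(\epsilon_1+\epsilon_2^2).$$

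*Proof.* Use $\Psi^{1/2}u$ as the input. In these coordinates denote the input matrices by $B$ and $\hat B=B+\Delta$, the gains by $K$ and $\hat K$, and the input cost by $R=\Psi^{-1}$. Then

$$R+B^\top P_*B=I,\qquad RK+B^\top P_*F_*=0,\qquad\|B\|\le1.$$

By Lemma 9, $\tilde F=\hat A+\hat BK$ is stable. The value matrix $\tilde P$ of $K$ on the estimated plant satisfies $\tilde P\preceq2P_*$ and $\|\tilde P-P_*\|\le6p^2\epsilon_1$.

Define $\mathcal G(X)=RK+\hat B^\top X\tilde F$ and $\mathcal H(X)=R+\hat B^\top X\hat B$. The identities above and (4) give

$$\begin{aligned}\|\mathcal G(X)-\Delta^\top P_*F_*\|&\le C(\sqrt p\,\|X-P_*\|+p\epsilon_1),\\ \|\mathcal H(X)-I\|&\le C(\|X-P_*\|+p\epsilon_2).\end{aligned}\tag{8}$$

In particular, $\mathcal H(\tilde P)\succeq I/2$ and $\|\mathcal G(\tilde P)\|\le p\epsilon_2+Cp^{5/2}\epsilon_1$.

Let $\hat P$ and $\check F$ be the optimal value matrix and closed loop of the estimated plant, and put $E=\hat K-K$. Then

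$$\begin{aligned}Q+\hat K^\top R\hat K+\check F^\top\tilde P\check F-\tilde P&=E^\top\mathcal H(\tilde P)E+E^\top\mathcal G(\tilde P)+\mathcal G(\tilde P)^\top E\\&\succeq-2\|\mathcal G(\tilde P)\|^2I.\end{aligned}$$

Sum along the powers of $\check F$ and use $\sum_i(\check F^i)^\top\check F^i\preceq\hat P\preceq\tilde P$. This gives $0\preceq\tilde P-\hat P\preceq4p\|\mathcal G(\tilde P)\|^2I$, so

$$\|\hat P-P_*\|\le C(p^2\epsilon_1+p^3\epsilon_2^2).$$

Finally, $E=-\mathcal H(\hat P)^{-1}\mathcal G(\hat P)$, and (8) gives the claim. ∎

**Lemma 11 (Regret and excess cost).** *For any algorithm, with probability at least $1-2\delta$, for all $t$,*

$$\mathcal R(t)\le2\mathcal E(t)+C\sqrt{np^3t}\log(t/\delta)+2p^2\log(1/\delta).$$

*Proof.* Let $x_t^*$ be the trajectory of $K_*$ under the same noise, and put $z_t=x_t-x_t^*$. This is a noise-free trajectory from $0$ with input $u_t-K_*x_t^*$. Summing (3) along it gives $\sum_{s\le t+1}\|z_s\|^2\le\mathcal E(t)$.

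Summing (3) along $x_t$ gives

$$\mathcal R(t)\le\mathcal E(t)+2\sum_{s\le t}\omega_{s+1}^\top P_*z_{s+1}+\sum_{s\le t}\big(2\omega_{s+1}^\top P_*F_*x_s^*+\|\omega_{s+1}\|_{P_*}^2-\operatorname{Tr}P_*\big).$$

The vector $z_{s+1}$ is determined before $\omega_{s+1}$. By (F4), applied to $P_*z_{s+1}/p^2$, the second term is at most $\mathcal E(t)+2p^2\log(1/\delta)$.

The third term is a centered Gaussian quadratic form. Its variance is at most $6np^3t$, because $\mathbb E\|x_s^*\|^2\le\operatorname{Tr}P_*$. Apply (F1) with failure probability $\delta/(2t^2)$. ∎

## Appendix B. Analysis of the Lower Bounds

We need two elementary estimates. First, the scalar plant $x_{t+1}=x_t/2+su_t+\omega_{t+1}$ with unit costs has optimal cost $\pi(s)\le4/3$. Its Riccati equation gives

$$\pi(s)=1+\frac{\pi(s)}{4(1+s^2\pi(s))}\le1+\frac1{3+4s^2}.\tag{9}$$

Second, let $A_*$ be diagonal with $k$ entries equal to $1/2$ and the rest zero, and let $\bar x_t$ be the uncontrolled trajectory. The sum $\sum_{t\le T}\|\bar x_t\|^2$ has mean within $2n$ of $T(n+k/3)$ and variance at most $32nT$. For $T\ge n$, with probability at least $0.99$,

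$$\Big|\sum_{t\le T}\|\bar x_t\|^2-T(n+k/3)\Big|\le C\sqrt{nT}.\tag{10}$$

### B.1 Proof of Theorem 1

Let $k=\lfloor r/2\rfloor\ge r/3$ and $\theta=\vartheta/10$. Draw $Z,H\in\mathbb R^{k\times m}$ with independent $\mathcal N(0,1/m)$ entries. Split the state into blocks of sizes $k$, $k$ and $n-2k$, with dynamics

$$x^{(1)}_{t+1}=\theta Zu_t+\omega^{(1)}_{t+1},\qquad x^{(2)}_{t+1}=\tfrac12x^{(2)}_t+Hu_t+\omega^{(2)}_{t+1},\qquad x^{(3)}_{t+1}=\omega^{(3)}_{t+1}.$$

Probabilities refer to the joint law $\mathbb P$ of the plant, the seed and the trajectory. By (F2), $\|Z\|,\|H\|\le6$ with probability at least $0.99$, and then $\|\Theta_*\|\le\vartheta$.

Put $U=\sum_{t<T}u_tu_t^\top$. Let $\Pi$ project onto the eigenvectors of $U$ with eigenvalue greater than $1$, and let $q$ be its rank. Thus $q$ counts the input directions that the algorithm has tested.

**Step 1: the optimal controller saves order $k$ per step.** Let $s_1,\dots,s_k$ be the singular values of $H$ restricted to $\ker Z$. Restricting the input to $\ker Z$ shows that $J_*\le n-k+\sum_i\pi(s_i)$. By (9), $\pi(s)\le4/3-s^2/120$ for $0\le s\le6$.

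The variable $m\sum_is_i^2$ is chi-squared with $k(m-k)\ge km/2$ degrees of freedom. A chi-squared variable falls below $\eta$ times its mean with probability at most $\sqrt{e\eta}$. Hence, outside a further event of probability $0.01$,

$$J_*\le n+k/3-c_1k\tag{11}$$

for a universal $c_1>0$.

**Step 2: each tested direction costs order $k\log\vartheta$.** Define

$$S=\theta^2\sum_{t<T}\|Zu_t\|^2,\qquad S'=\theta\sum_{t<T}\langle Zu_t,\omega^{(1)}_{t+1}\rangle.$$

Let $\mathbb Q$ be the law obtained by deleting $\theta Zu_t$ from the dynamics. Up to time $T$, we have $d\mathbb Q/d\mathbb P=e^{-S'-S/2}$. Under $\mathbb Q$, the matrix $Z$ is independent of $U$, so

$$\mathbb E_{\mathbb Q}[e^{-S/2}\mid U]=\det(I+\theta^2U/m)^{-k/2}.$$

It follows that

$$\mathbb E_{\mathbb P}\big[e^{-S-S'}\det(I+\theta^2U/m)^{k/2}\big]=1.$$

The determinant is at least $\vartheta^q$, because $\theta^2/m\ge\vartheta$. By Markov's inequality and (F4), with probability at least $0.98$,

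$$S+S'\ge\tfrac12kq\log\vartheta-5,\qquad S+4S'\ge-40.$$

Combining these with weights $2/3$ and $1/3$ gives

$$\sum_{t\le T}\big(\|x_t^{(1)}\|^2-\|\bar x_t^{(1)}\|^2\big)=S+2S'\ge\tfrac13kq\log\vartheta-17.\tag{12}$$

**Step 3: savings come only from tested directions.** For $t<T$ put $\lambda_t=\sum_{s=t+1}^T2^{-(s-t-1)}\bar x_s^{(2)}$, and let $\Lambda$ have these columns. The matrix $\Lambda$ is obtained from a standard Gaussian matrix by two convolutions in time, each of norm at most $2$. By (F2), $\|\Lambda\|\le12\sqrt T$ with probability at least $0.99$.

Expanding the state cost and dropping its quadratic term in the input gives

$$\begin{aligned}\sum_{t\le T}\big(\|x_t^{(2)}\|^2-\|\bar x_t^{(2)}\|^2+\|u_t\|^2\big)&\ge\sum_{t<T}\big(2\langle\lambda_t,Hu_t\rangle+\|u_t\|^2\big)\\&\ge-\|\Pi H^\top\Lambda\|_F^2+2\sum_{t<T}\langle\lambda_t,H(I-\Pi)u_t\rangle\\&\ge-144T\|H\Pi\|_F^2-144k\sqrt T.\end{aligned}\tag{13}$$

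The last line uses $(I-\Pi)U(I-\Pi)\preceq I$, $\|H\|_F\le6\sqrt k$ and $\|\Lambda\|_F\le12\sqrt{kT}$.

**Step 4: a few tested directions capture little of $H$.** Let $\mathcal A=\{q\le\epsilon m\}$, where $\epsilon$ is a small universal constant. If $\epsilon m<1$, then $\Pi=0$ on $\mathcal A$. Assume therefore that $1/m\le\epsilon$.

Given $Z$, the seed and $x_1,\dots,x_T$, the rows of $H$ are Gaussian with covariance $(mI+U)^{-1}$. On $\mathcal A$, the conditional expectation of $\|H(I-\Pi)\|_F^2$ is thus at least $k(m-q)/(m+1)\ge k(1-2\epsilon)$. Also, $\|H\|_F^2$ has mean $k$ and variance $2k/m$. Therefore

$$\mathbb E\big[\|H\Pi\|_F^21_{\mathcal A}\big]\le\sqrt{2k/m}+2\epsilon k\le k(\sqrt{2\epsilon}+2\epsilon).$$

For small enough $\epsilon$, with probability at least $0.99$,

$$144\|H\Pi\|_F^21_{\mathcal A}\le c_1k/4.\tag{14}$$

**Step 5: conclusion.** All the events above hold together with probability at least $0.93$. By (10)–(13),

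$$\mathcal R(T)\ge c_1kT+\Big[\tfrac13kq\log\vartheta-144T\|H\Pi\|_F^2\Big]-C\sqrt{nT}-144k\sqrt T-17.$$

On $\mathcal A$, the bracket is at least $-c_1kT/4$ by (14). Off $\mathcal A$, it is at least $k(\epsilon m\log\vartheta/3-144\cdot36\,T)$, which is nonnegative for $T\le cm\log\vartheta$.

For $T\ge Cn$ we obtain $\mathcal R(T)\ge c_1kT/2$. Averaging over $(Z,H)$ yields an admissible plant on which this has probability at least $0.93$. ∎

### B.2 Proof of Theorem 2

Let $\mathbb P_\beta$ be the law on plant $\beta$, including $\beta=0$. Put $\epsilon=1/50$ and $s_t=(\sum_{i\le t}\|B_1u_i\|^2)^{1/2}$. Let $\tau=\tau_\beta$ be the first $t<T$ with $\beta s_t>\epsilon$, and set $\tau=T$ if there is none.

The seed and $x_1,\dots,x_\tau$ determine $u_\tau$. The relative entropy between their laws under $\mathbb P_\beta$ and $\mathbb P_0$ is $\frac12\mathbb E_\beta[\beta^2s_{\tau-1}^2]\le\epsilon^2/2$. By Pinsker's inequality, these laws are within $0.01$ in total variation.

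Take $\beta\in[\beta_0,\vartheta/2]$. On plant $\beta$, if $\tau<T$, then

$$\beta s_\tau\le\epsilon+\|x_{\tau+1}\|+\tfrac12\|x_\tau\|+\|\omega_{\tau+1}\|.$$

Also, $\mathbb P_\beta(\|\omega_{\tau+1}\|>X)\le n/X^2\le0.01$. The hypothesis gives $\mathbb P_\beta(\tau<T,\ \beta s_\tau>3X)\le0.11$, so this event has $\mathbb P_0$-probability at most $0.12$. Since $\tau_\beta\le\tau_{\beta_0}$,

$$\mathbb P_0\big(s_t\in(\epsilon/\beta,\,3X/\beta]\text{ for some }t<T\big)\ge\mathbb P_0(\tau_{\beta_0}<T)-0.12.$$

Apply this to every $\beta=\beta_0(150X)^i\le\vartheta/2$, $i\ge0$. There are at least $10T$ such values, and their intervals are disjoint. The sequence $s_t$ visits fewer than $T$ of them. Hence $\mathbb P_0(\tau_{\beta_0}<T)\le0.22$, and so $\mathbb P_{\beta_0}(\tau_{\beta_0}=T)\ge0.77$.

On the event $\tau_{\beta_0}=T$, we have $\sum_{t\le T}\|x_t-\bar x_t\|^2\le4\epsilon^2$. By (9), $J_*\le n+r/7$. Together with (10), this gives

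$$\mathcal R(T)\ge\tfrac4{21}rT-C\sqrt{nT}\ge rT/10$$

with probability at least $0.76$. ∎

### B.3 Proof of Proposition 3

Run all plants $\beta$ with the same seed and noise. The first time $\tau$ with $B_1u_\tau\ne0$, and the input at that time, do not depend on $\beta$.

On $\{\tau=\infty\}$ the state is uncontrolled, so $\liminf\mathcal R(t)/t\ge4r/21$ almost surely on plant $1$. Thus $\mathbb P(\tau<\infty)\ge0.9$. Choose $T_0$ and $\eta>0$ such that $\mathbb P(\tau<T_0,\ \|B_1u_\tau\|\ge\eta)\ge0.8$.

On this event, $x_{\tau+1}=\beta B_1u_\tau+\bar x_{\tau+1}$ and $\mathcal R(T_0)\ge\|x_{\tau+1}\|^2-2nT_0$. The claim follows with $\epsilon=\eta^2/2$ as $\beta\to\infty$. ∎

## Appendix C. Supporting Analysis of Warm-up Phase

### C.1 Proof of Theorem 7

Put $T_1=\lceil2h\rceil+8mD_*$ and $\bar T=\lceil2(8D_*)^{16}+T_1\rceil\le D_*^C\log(4\vartheta)$. We work on the following three events, each of probability at least $1-\delta$.

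- $\|\omega_t\|^2\le2n+C\log(t/\delta)$ for all $t$. This follows from (F1).
- Lemma 8 holds for every block in step 1 of Algorithm 2, with $S=D^3$ and $\delta'=\delta/D$.
- $\|\tilde Bq_1\|\ge b\delta/m$. This holds because $\mathbb P(|\langle q_1,e\rangle|<\eta)\le\eta\sqrt m$ for every unit vector $e$.

Two more events are added in Step 4 below.

**Step 1: estimating $F_0$.** If a block passes the first two tests, Lemma 8 gives $\|\hat F-F_0\|\le D^{-6}$. If it also passes the third, Lemma 9 gives $p_0\le2\|\hat P_0\|$, and so $D\ge d(p_0)$.

Conversely, suppose $D\ge4d(p_0)$. Up to the end of that block $\|\omega_t\|\le\sqrt D$, so (4) bounds the states by $D^3$. Lemma 8 shows that the second test is passed. Lemma 9 gives $\|\hat P_0\|\le2p_0$, so the third is passed too.

The accepted value therefore lies in $[D_*,8D_*]$, and all blocks together take at most $2D^{16}$ steps. For this value, $\|\omega_t\|\le\sqrt D$ for all $t\le\bar T+1$, because $C_0$ is large.

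We now argue by induction over the probes. Suppose all earlier probes satisfied $\|\tilde Bv\|\le2D^4$ and the time is at most $\bar T$. Then (4) gives $\|x_t\|\le D^6$, and the current probe returns

$$y=z+\nu,\qquad z=\tilde Bv,\qquad\Big\|\nu-\begin{pmatrix}0\\\omega_{t+1}\end{pmatrix}\Big\|\le1,\qquad\|\nu\|\le D.\tag{15}$$

Steps 2 and 3 show that $\|z\|\le2D^4$ persists and that there are at most $T_1$ probes, which closes the induction. By (15), every completed column satisfies

$$\|\tilde Ba_j-y_j\|\le D^{-2}.\tag{16}$$

**Step 2: the first column.** Initially $\|z\|\le1$. A probe that does not end the loop has $\|z\|\le2D^3$, so every probe has $\|z\|\le2D^4$. After $i$ enlargements, $\|z\|\ge D^ib\delta/(2m\vartheta)$. The number of probes is thus at most $\log(2\vartheta/b)/\log g+D$. Geometric growth gives $\sum\|z\|^2\le8D^8$.

By (16), $\|\tilde Ba_1\|\in[1/2,2]$. Hence

$$\frac\delta{4mb}\le s\le\frac1b.\tag{17}$$

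**Step 3: the remaining columns.** While column $j\ge2$ is built, put $G=\tilde BM$ and assume inductively that $\|G^\top G-I\|\le1/4$. Let $\Pi$ project onto the range of $G$. Then $\|\Pi-GG^\top\|\le1/4$, and (16) gives $\|G-Y\|\le\sqrt mD^{-2}$.

Write $z_\parallel=\Pi z$ and $z_\perp=z-z_\parallel$. The update (7) gives the exact recursions

$$z'_\perp=2z_\perp,\qquad z'_\parallel=2(\Pi-GG^\top)z_\parallel-2GG^\top\nu+2G(G-Y)^\top y.$$

Consequently,

$$\|z'_\parallel\|\le\tfrac12\|z_\parallel\|+3\|\Pi\nu\|+3\sqrt mD^{-2}\|y\|.\tag{18}$$

Initially $\|z\|\le1$ by (17), and an update occurs only when $\|y\|<D^3$. Thus every probe satisfies

$$\|z_\parallel\|\le12\sqrt mD,\qquad\|z\|\le3D^3.\tag{19}$$

The columns of $M$ lie in the span of $q_1,\dots,q_{j-1}$. After $i$ updates, therefore, $\langle v,q_j\rangle=2^is$ and $\|z\|\ge2^i\delta/(4m\chi)$. The loop ends within $\log_2\chi+D$ probes. All $m$ columns together use at most $2h+mD\le T_1$ probes.

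At termination, (19) gives $\|\Pi\tilde Ba_j\|\le12\sqrt mD^{-2}$. The same bound held when each earlier column was completed. Together with (16), this shows that the Gram matrix of $\tilde Ba_1,\dots,\tilde Ba_j$ differs entrywise from $I$ by at most $24\sqrt mD^{-2}$. The difference has norm at most $24m^{3/2}D^{-2}\le1/4$, which completes the induction on $j$.

It remains to bound the excess cost.

**Step 4: the excess cost.** By (15) and (19), $\|y\|\le\|z_\perp\|+13\sqrt mD$. Writing $\tilde\omega=\binom0{\omega_{t+1}}$, we get from (18) that

$$\|z'_\parallel\|\le\tfrac12\|z_\parallel\|+3\|\Pi\tilde\omega\|+\|z_\perp\|+4.\tag{20}$$

Within one column $z_\perp$ doubles at each probe, so $\sum\|z_\perp\|^2\le12D^6$.

Moreover, $\|\Pi\tilde\omega\|^2=\omega_{t+1}^\top S_t\omega_{t+1}$, where $S_t$ is predictable, $0\preceq S_t\preceq I$, and $\operatorname{rank}S_t\le r$. The conditional expectation of $\exp(\|\Pi\tilde\omega\|^2/4)$ is thus at most $2^{r/2}$. By (F4), outside an event of probability $\delta$,

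$$\sum\|\Pi\tilde\omega\|^2\le2rT_1+4\log(1/\delta).$$

Squaring and summing (20), and adding the first column, gives

$$\sum_{\text{probes}}\|\tilde Bv\|^2\le CrT_1+D_*^C.\tag{21}$$

Let $\Xi=(K_0-K_*)^\top\Psi(K_0-K_*)$. By (3), $P_0-P_*=\sum_i(F_0^i)^\top\Xi F_0^i$. Hence $\Xi\preceq p_0I$, and $\operatorname{rank}\Xi\le r$. Each warm-up step contributes at most $2\|x_t\|_\Xi^2+2p\|\tilde Bv_t\|^2$ to the excess cost, where $v_t=0$ before probing begins.

Split $x_t=x_t^\omega+x_t^v$ into the responses under $F_0$ to the noise and to the probes. By (4),

$$\sum_t\|x_t^v\|_\Xi^2\le4p_0^4\sum_t\|\tilde Bv_t\|^2.$$

The Gaussian quadratic form $\sum_{t\le\bar T}\|x_t^\omega\|_\Xi^2$ has mean at most $rp_0^3\bar T$ and operator norm at most $4p_0^4$. By (F1), outside an event of probability $\delta$, it is at most $2rp_0^3\bar T+Cp_0^4\log(1/\delta)$.

Combining these bounds with (21) gives $\mathcal E(t_w)\le Cp_0^4rh+D_*^C$. ∎

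## Appendix D. Stability and Regret Bound Analysis of CALQ Algorithm

### D.1 Proof of Theorems 4 and 5

Condition on a warm-up history satisfying Theorem 7. Then

$$\tfrac34I\preceq M^\top\Psi M\preceq\tfrac54pI,\qquad\|B_*M\|^2\le\tfrac54.\tag{22}$$

Put $\ell_j=\log(N_j/\delta)$, $F_j=A_*+B_*K_j$ and $k_j=\|\Psi^{1/2}(K_j-K_*)\|$. We write $\mathrm{poly}_j$ for a quantity bounded by $(D\ell_j)^C$, with an exponent that does not depend on $C_1$. We choose $C_1$ so large that each such quantity below is at most $N_j^{1/16}$.

In epoch $j$ we use at most $CN_j$ concentration bounds, each with conditional failure probability $\delta/N_j^2$. Their total failure probability over all epochs is at most $\delta$.

Epoch $0$ starts with $\|x\|\le D^6$, and $k_0=\|\Xi\|^{1/2}\le\sqrt{p_0}$. We prove by induction that epoch $j\ge1$ starts with

$$\|x\|\le C\sqrt{np_0\ell_j},\qquad k_j\le\mathrm{poly}_jN_j^{-1/4}\le\tfrac12.\tag{23}$$

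**Step 1: the state.** For $j\ge1$, (3) and (23) give $F_j^\top P_*F_j\preceq P_*-I/2$. For $j=0$ the same inequality holds with $P_0$ in place of $P_*$.

After $i$ steps of the epoch, the state is $F_j^ix_{\rm start}+\tilde x_t$. Conditionally on earlier epochs, $\tilde x_t$ is a centered Gaussian process driven by noise of covariance at most $2I$. For $j\ge1$, the Lyapunov inequality gives

$$\mathbb E\|\tilde x_t\|^2\le4np,\qquad\operatorname{Cov}(P_*^{1/2}\tilde x_t)\preceq4p^2I,\qquad\operatorname{Cov}(P_*F_*\tilde x_t)\preceq4p^3I.\tag{24}$$

The first bound holds with $p_0$ when $j=0$. By (F1), throughout the epoch,

$$\|x_t\|\le\sqrt{p_0}\Big(1-\frac1{2p_0}\Big)^{i/2}\|x_{\rm start}\|+C\sqrt{np_0\ell_j}.\tag{25}$$

The first term is at most $1$ at the end of the epoch. This proves the state part of (23) for $j+1$.

**Step 2: estimation.** Regression on $(x_t,u_t)$ is equivalent to regression on $(x_t,\xi_t)$. The latter pair follows a linear recursion with standard Gaussian noise $(\omega_{t+1},\xi_{t+1})$. Its transition matrix has squared norm at most $p_0+2$, and the pair is bounded by $\mathrm{poly}_j$.

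Put $\Delta_F=\hat A+\hat BK_j-F_j$ and $\Delta_B=(\hat B-B_*)M$. Lemma 8 gives $\|\Delta_F\|\le\mathrm{poly}_jN_j^{-1/2}$ and $\sum\xi_t\xi_t^\top\succeq N_jI/4$. One block of the normal equations is

$$\Delta_F\sum x_t\xi_t^\top+\sigma_j\Delta_B\sum\xi_t\xi_t^\top=\sum\omega_{t+1}\xi_t^\top.$$

By (F3), $\|\sum x_t\xi_t^\top\|\le\mathrm{poly}_j\sqrt{N_j}$. By (F1), $\sum\|\xi_t\|^2\le CmN_j$. Applying (F1) again, conditionally on the $\xi_t$, gives $\|\sum\omega_{t+1}\xi_t^\top\|_F^2\le CnmN_j\ell_j$.

Let $\Delta_j=(\hat B-B_*)\Psi^{-1/2}$. By (22),

$$\|\Delta_j\|_F^2\le\tfrac43\|\Delta_B\|_F^2\le\frac{Cnm\ell_j}{N_j\sigma_j^2}=Cm\ell_j\sqrt{n/N_j}.\tag{26}$$

**Step 3: the next gain.** In Lemma 10 we have $\epsilon_2\le\mathrm{poly}_jN_j^{-1/4}$ and $\epsilon_1\le\|\Delta_F\|+\epsilon_2k_j$. Using only $k_j\le\sqrt{p_0}$, the lemma applies and gives $k_{j+1}\le\mathrm{poly}_jN_j^{-1/4}$. The exponent therefore does not grow with $j$, and the induction (23) is complete.

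For $t$ in epoch $j\ge1$ we have $N_j\le2t$. Theorem 4 now follows from (23), (25) and Theorem 7.

For $j\ge1$, (23) improves the bound on $\epsilon_1$ to $\mathrm{poly}_jN_j^{-1/2}$. Hence

$$\|\Psi^{1/2}(K_{j+1}-K_*)+\Delta_j^\top P_*F_*\|\le\mathrm{poly}_jN_j^{-1/2}.\tag{27}$$

**Step 4: the excess cost.** Epochs $0$ and $1$ contribute at most $D_*^C$. In epoch $j\ge2$,

$$u_t-K_*x_t=(K_j-K_*)(F_j^ix_{\rm start}+\tilde x_t)+\sigma_jM\xi_t.$$

The decaying initial state and the remainder in (27) contribute at most $\mathrm{poly}_j\le\sqrt{N_j}$. By (22), the perturbation contributes at most $Cpm\sqrt{nN_j}$.

The matrix $\Delta_{j-1}$ is fixed before the epoch begins. By (24), (26) and (F1), the remaining contribution is at most

$$C\sum_t\|\Delta_{j-1}^\top P_*F_*\tilde x_t\|^2\le CN_jp^3\ell_j\|\Delta_{j-1}\|_F^2\le Cmp^3\sqrt{nN_j}\,\ell_j^2.$$

Summing over the epochs begun by time $t$ and adding the warm-up gives

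$$\mathcal E(t)\le Cmp^3\sqrt{nt}\log^2(t/\delta)+Cp_0^4rh+D_*^C.$$

Lemma 11 now yields (6). The total failure probability is at most $5\delta+\delta+2\delta$. ∎

### D.2 Proof of Corollary 6

For the upper bounds, take $\delta=1/80$ and $g=\lceil(\log\vartheta)^{1/(2C)}\rceil$, where $C$ is the exponent in (6). For large $\vartheta$ we have $D_*=g$, and the first and last terms of (6) are $o(\log\vartheta/\log\log\vartheta)$. It remains to use $b\ge1$, together with $\chi\le2\vartheta$ in general and $\chi=1$ for $m=1$.

For $m\ge2$, the lower bound is Theorem 1 at time $\lfloor cm\log\vartheta\rfloor\le T$.

For $m=1$, suppose a value $\rho\le\log\vartheta$ is achieved. On each admissible plant $\beta$, with probability at least $9/10$,

$$\max_{t\le T}\|x_t\|^2\le\rho+2nT\le(\log\vartheta)^2.$$

Apply Theorem 2 with $X=\log\vartheta$, $\beta_0=1$ and horizon $\lfloor\log(\vartheta/2)/(40\log\log\vartheta)\rfloor$. It gives $\rho\ge c\log\vartheta/\log\log\vartheta$. ∎

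## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.
- J. Abbaszadeh Chekan and C. Langbort. Any-time regret-guaranteed algorithm for control of linear quadratic systems. arXiv:2406.07746, 2024.
- M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, and M. N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938, 2026.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- A. Cohen, T. Koren, and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. *ICML*, 2019.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
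- D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
- Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. *AISTATS*, 2022.
- H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- Y. Noam and A. J. Goldsmith. Blind null-space learning for MIMO underlay cognitive radio with primary user interference adaptation. *IEEE Transactions on Wireless Communications*, 2013.
- M. Raginsky. Divergence-based characterization of fundamental limitations of adaptive dynamical systems. *Allerton Conference*, 2010.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, Part I. *IEEE Transactions on Information Theory*, 1966.
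- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
- S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 1990.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
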